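\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\operatorname{err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Iteration Lower Bounds for Smoothing Schemes in Black-Box
Non-Smooth Saddle-Point and Convex Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized smoothing with a batched accelerated method minimizes a $1$-Lipschitz
convex function on the unit ball of $\R^d$ in $O(d^{1/4}/\eps)$ successive
iterations. We prove two lower bounds for such schemes, each tight up to
logarithms in its model.

The first shows that the gain disappears for convex-concave saddle-point
problems. A deterministic method that receives one smoothed gradient per
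iteration, with inverse-polynomial error, needs
$\tilde\Omega(\min\{d,\eps^{-2}\})$ iterations, as many as without smoothing.
This holds for arbitrary, adaptively chosen smoothing densities of radius at
most $\eps$.

The second concerns convex minimization by randomized methods that see every
value and subgradient in the batch. If each batch is placed around one center,
along polynomially many directions drawn in advance, then
$\tilde\Omega(\min\{\eps^{-2},d^{1/3}\eps^{-2/3},d\})$ iterations are necessary.
For this class of methods, this proves the bound conjectured by Bubeck, Jiang,
Lee, Li and Sidford.
\end{abstract}

\section{Problem Formulation}

Let $Q$ be the Euclidean unit ball in $\R^d$, and let $\|\cdot\|$ be the
Euclidean norm. We study the problems
\begin{equation}\label{spp}
\min_{x\in Q}\max_{y\in Q} f(x,y)
\end{equation}
and
\begin{equation}\label{min}
\min_{x\in Q} f(x)
\end{equation}
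with target accuracy $\eps\in(0,1)$, under two assumptions.
\begin{itemize}
\item The objective is defined on the whole space. It is convex-concave in
\eqref{spp} and convex in \eqref{min}.
\item The objective is $1$-Lipschitz. For Lipschitz constant $M$ and radius $R$,
replace $\eps$ by $\eps/(MR)$ and the smoothing radius $\gamma$ by $\gamma/R$.
\end{itemize}
For \eqref{spp}, the error of $\hat x\in Q$ is
\[
\err(\hat x)=\max_{y\in Q}f(\hat x,y)-\min_{x\in Q}\max_{y\in Q}f(x,y).
\]
It never exceeds the duality gap, so our lower bounds apply to the gap as well.

The \emph{Smoothing scheme} of Gasnikov et al.~\cite{source}, which builds on
\cite{dbw}, averages $f$ over a ball of radius $\gamma\sim\eps$ and passes the
result to a batched first-order method. It solves \eqref{min} in
$O(d^{1/4}/\eps)$ successive iterations. For $d^{-3/4}\ll\eps\ll d^{-1/4}$ this
beats both the subgradient method and cutting planes. For \eqref{spp}, the same
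paper obtains only $O(\sqrt d/\eps^2)$ iterations and attributes the difference
to the absence of acceleration. This leaves open whether another first-order
method, or another smoothing distribution, restores the gain.

The situation for \eqref{min} is also incomplete, see
\cite[Section~15.3]{survey}. A lower bound containing the term
$d^{1/3}\eps^{-2/3}$ is quoted in \cite{source,abronin}. However, Bubeck et
al.~\cite{bjlls} prove only $\tilde\Omega(\min\{\eps^{-2},\sqrt d\})$. In their
work $d^{1/3}\eps^{-2/3}$ is an upper bound, and its optimality is a conjecture.

Our aim is to determine how far these iteration counts can be reduced. The
results are easiest to compare at $\eps=d^{-1/2}$, where the Smoothing scheme
solves \eqref{min} in $O(d^{3/4})$ iterations and the bound of \cite{bjlls} is
$\tilde\Omega(d^{1/2})$.
\begin{itemize}
\item For \eqref{spp}, no deterministic first-order method placed in the scheme
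can guarantee fewer than $\Omega(d/\ln^{1/3}d)$ iterations, even if its gradients
have inverse-polynomial error (Section~\ref{sec:spp}).
\item For \eqref{min}, randomized methods that sample around one center per
iteration, in polynomially many directions drawn in advance, need
$\tilde\Omega(d^{2/3})$ iterations (Section~\ref{sec:rand}).
\end{itemize}
All proofs are given in the Appendix.

\section{Smoothing For Saddle-point Problems}\label{sec:spp}

We use a model that leaves both the first-order method and the smoothing
distribution free. Fix a radius $\gamma\in(0,2]$, a precision $\eta\in(0,1/3]$
and an integer $m\ge1$.

A \emph{query} is an absolutely continuous probability measure $\nu$ on
$\R^d\times\R^d$, supported in some ball of radius $\gamma$. The oracle returns a
vector $g$ with
\begin{equation}\label{oracle}
\|g-\E_{z\sim\nu}\nabla f(z)\|\le\eta .
\end{equation}
If $x$ and $y$ are independent under $\nu$, it also returns $\E_\nu f$ with error
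at most $\eta$.

A \emph{$(\gamma,\eta,m)$-averaging method} is a deterministic algorithm that
submits at most $m$ queries per iteration and finally outputs $\hat x\in Q$. Its
queries may depend on earlier answers in any way, and no linear-span assumption
is made. The Smoothing scheme corresponds to $m=1$, with $\nu$ uniform on a
product of two balls of radius $\eps/2$.

\medskip
The main element of the lower bound is a convex-concave function with a small
Lipschitz constant that is exactly bilinear, with a large coefficient, in the
coordinates that the method has not reached. Averaging the gradient of a
bilinear function only gives its gradient at the mean. Hence smoothing reveals
nothing about those coordinates.

Fix an integer $n\ge1$ and numbers $\lambda,\theta>0$, and put $a=n^{-1/2}$. For
$v\in\R^k$ write $v_{<k}=(v_1,\dots,v_{k-1})$ and define the norm
\[
s_k(v)=\lambda a\|v\|_\infty+\lambda\theta\sum_{i=2}^k|v_i-v_{i-1}|.
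\]
Let $\phi_0=0$. For $k=1,\dots,n$ and $x,y\in\R^k$ define
\begin{equation}\label{phi}
\phi_k(x,y)=\inf_{\substack{w\in\R^k\\|w_k-w_{k-1}|\le2\theta}}
\Big\{\phi_{k-1}(w_{<k},y_{<k})+\lambda y_k(w_k-w_{k-1})+s_k(x-w)\Big\},
\end{equation}
where $w_0:=a$. Each step attaches one bilinear link and then takes a Lipschitz
envelope of everything built so far.

\begin{theorem}[properties of $\phi_k$]\label{th:phi}
For $1\le k\le n$ the following statements hold.
\begin{enumerate}
\item The function $\phi_k$ is finite, convex-concave and
$\lambda(a+4\theta\sqrt n)$-Lipschitz.
\item If $x,y\in\R^n$ and $|x_i|,|y_i|\le\theta$ for all $i\ge k$, then
\[
\phi_n(x,y)=\phi_k(x_{\le k},y_{\le k})+\lambda\sum_{i=k+1}^ny_i(x_i-x_{i-1}).
\]
\item For all $x,y\in\R^k$, with $\mathbf 1=(1,\dots,1)$,
\[
\phi_k(a\mathbf 1,y)\le0,\qquad \phi_k(x,-a\mathbf 1)\ge\lambda a(a-x_k).
\]
\end{enumerate}
\end{theorem}
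The proof is in Appendix~\ref{app:phi}. Embedding $\phi_n$ in $\R^d\times\R^d$
along suitably chosen directions gives our first main result.

\begin{theorem}\label{th:spp}
Let $\ell=\ln(d/\eta)$ and
\begin{equation}\label{n}
n=\left\lfloor\frac1{34}\min\left\{\frac1{\eps^2},\ \frac dm,\
\Big(\frac{d}{\ell\,\eps^2\gamma^2}\Big)^{1/3}\right\}\right\rfloor .
\end{equation}
For every $(\gamma,\eta,m)$-averaging method with fewer than $n$ iterations,
there are a $1$-Lipschitz convex-concave function $f$ and valid oracle answers
for which $\err(\hat x)\ge2\eps$.
\end{theorem}
The proof is in Appendix~\ref{app:spp}.

Smoothing with radius $\gamma$ can change a $1$-Lipschitz function by an amount
of order $\gamma$, which is why the scheme takes $\gamma\le\eps$. For these radii
the bound is tight.

\begin{corollary}\label{cor:tight}
Let $\gamma\le\eps$, $\eta\le\eps/6$ and $m=1$. The least number $N$ of
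iterations in which an averaging method can guarantee $\err(\hat x)\le\eps$
satisfies
\[
\left\lfloor\frac{\min\{d,\eps^{-2}\}}{34\ln^{1/3}(d/\eta)}\right\rfloor
\le N\le O\big(\min\{d\ln(2/\eps),\ \eps^{-2}\}\big).
\]
\end{corollary}
The proof is in Appendix~\ref{app:tight}. The upper bound is attained by gradient
descent-ascent and by cutting planes, and neither needs smoothness.

\medskip
We now compare with related work. Bilinear chains are the standard source of the
$\Omega(L/\eps)$ bound for $L$-smooth saddle-point problems \cite{nem92,ox}. That
bound does not transfer to our setting, because not every $L$-smooth function is
a smoothing of a $1$-Lipschitz one. A bilinear function that is $1$-Lipschitz on
$Q\times Q$ has $L=O(1)$ and yields only $\Omega(\min\{d,1/\eps\})$. The parallel
lower bounds of \cite{nem94,bs,dg,bjlls} stop at $\sqrt d$ iterations in the
Euclidean setting. The recent gradient-free lower bounds
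\cite{kerger,zzql,dorn} count function evaluations.

The resisting oracle in our proof goes back to \cite{ny}. Hiding small
coordinates behind random directions is an idea of \cite{nem94,ws}, and
inf-convolution with a norm is the classical Pasch--Hausdorff envelope. The new
ingredient is the recursion \eqref{phi}. Taking the envelope after \emph{each}
link confines its effect to the explored coordinates, however large they are. As
a result, a $1$-Lipschitz function can carry a bilinear tail with $\lambda$ of
order $1/\eps$.

\section{Applications Of the Lower Bound}

\subsection{Batched Stochastic Methods}\label{sec:batched}

In \cite{source} the input of the scheme is an algorithm $\mathbf A(L,\sigma^2)$
whose guarantee holds for any unbiased gradient oracle with variance at most
$\sigma^2$. The error in \eqref{oracle} can be made unbiased, so the lower bound
applies to such guarantees. Let $F$ be the average of $f$ over a product of two
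balls of radius at most $\eps/2$.

\begin{corollary}\label{cor:batch}
Let $\mathbf A$ request a batch of stochastic gradients of $F$ at one point per
iteration, at most $T$ gradients in total, and use no randomness of its own. Let
$0<\sigma\le1$. Suppose that $\E\err(\hat x)\le\eps$ for every $1$-Lipschitz
convex-concave $f$ and every unbiased oracle with variance at most $\sigma^2$.
Then the worst-case number of iterations of $\mathbf A$ is at least
\[
\left\lfloor\frac{\min\{d,\eps^{-2}\}}{34\ln^{1/3}(3d\sqrt T/\sigma)}\right\rfloor.
\]
\end{corollary}
The proof is in Appendix~\ref{app:batch}. A guarantee for $\sigma>1$ includes the
case $\sigma=1$. Thus, for $\eps\ge d^{-1/2}$, the factor $\sqrt d$ is, up to
logarithms, all that such an algorithm with polynomial batches can remove from
the bound $O(\sqrt d/\eps^2)$ of \cite{source}.

\subsection{Strongly Convex-Concave Problems}

Add the known term $\frac\eps4(\|x\|^2-\|y\|^2)$ to the hard function. This gives
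the method no information and changes $\err$ by at most $\eps/2$. Now rescale to
balls of radius $R=\sqrt{\eps/(2\mu)}$ and objectives
$f+\frac\mu2(\|x\|^2-\|y\|^2)$ with $M$-Lipschitz $f$. It follows that averaging
methods with $m=1$, $\gamma\le\eps/M$ and inverse-polynomial precision need
\[
\tilde\Omega\big(\min\{d,\ M^2/(\mu\eps)\}\big)
\]
iterations. The corresponding upper bound in \cite{source} is
$\tilde O(\sqrt d\,M^2/(\mu\eps))$.

\subsection{Wide Smoothing Distributions}

With $\gamma=2$, a query may be any density on $Q\times Q$. For $m=1$ and
inverse-polynomial $\eta$, Theorem~\ref{th:spp} still gives
\[
\tilde\Omega\big(\min\{\eps^{-2},\ d^{1/3}\eps^{-2/3},\ d\}\big)
\]
iterations for deterministic averaging methods. We do not claim that this bound
is tight.

\section{Randomized Methods For Convex Problems}\label{sec:rand}

We turn to \eqref{min}. Here we allow randomization and arbitrary processing of
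the batch, and restrict only the location of its points.

A \emph{method with $T$ prescribed directions} first draws, independently of $f$,
a nonempty set $\mathcal D$ of at most $T$ nonzero vectors. In each iteration it
adaptively chooses a center $p\in\R^d$. It then learns the value and the
subdifferential of $f$ at every point of the \emph{star}
\[
\{p+re:\ r\in\R,\ e\in\mathcal D\}.
\]
Finally it outputs $\hat x\in Q$.

Random directions whose law does not depend on the answers can be drawn before
the run. The model therefore contains the scheme of \cite{source} with its actual
two-point estimates and any method that uses one center per iteration. It also
contains Gaussian and $\ell_1$-sphere randomization, coordinate differences,
adaptive radii, and estimates of higher derivatives built from such samples.

\begin{theorem}\label{th:rand}
There is an absolute constant $c>0$ with the following property. Suppose that a
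randomized method with $T$ prescribed directions makes at most $N$ iterations
and, for every $1$-Lipschitz convex $f$, finds an $\eps$-solution of \eqref{min}
with probability at least $1/2$. Then, with $\ell=\ln(2dT)$,
\[
N+1\ge\frac{c}{\ln(2d)}\min\left\{\frac1{\eps^2},\
\Big(\frac d\ell\Big)^{1/3}\frac1{\eps^{2/3}},\ \frac d\ell\right\}.
\]
\end{theorem}
The proof is in Appendix~\ref{app:rand}.

For a sufficiently large $T=\mathrm{poly}(d,1/\eps)$ this bound is tight up to
logarithms. The subgradient and center-of-gravity methods give the first and last
terms. The middle term is attained by \cite[Theorem~4]{bjlls}, applied to
$f+2\operatorname{dist}(\cdot,Q)$ and followed by projection onto $Q$. That
theorem minimizes an $O(1)$-Lipschitz convex function with a minimizer in $Q$ in
$\tilde O(d^{1/3}\eps^{-2/3})$ rounds of polynomially many gradient queries. Each
round samples an isotropic Gaussian around one center
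\cite[Algorithm~1]{bjlls}, so the method belongs to our class.

In particular, for $d^{-1}\le\eps\le d^{-1/4}$, no processing of its samples can
improve the iteration bound of \cite{source} by more than a factor
$\tilde O((\eps d^{1/4})^{-1/3})$.

Our hard instance combines Nemirovski's function \cite{nem94} with a wall, an
idea of \cite{bjlls}. Those proofs force the affine pieces to be discovered in a
fixed order. We let the method discover them in any order and show that a center
uncovers only $O(\ln d)$ pieces on average. This allows a wall that is known to
the method, and it takes the bound beyond $\sqrt d$.

\section{Discussion}

\subsection{Why Saddle Points Are Harder}

A convex chain can be protected from smoothing by making each link insensitive to
changes of size $\theta\approx\gamma/\sqrt d$. Each link then has slack $\theta$,
and the total slack $n\theta$ must stay below the coordinate size $n^{-1/2}$.
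This forces $n\lesssim\theta^{-2/3}$, which for $\gamma\approx\eps$ is the middle
term of Theorem~\ref{th:rand}.

In \eqref{phi} the maximizing player can charge for the slack by choosing
$y=-a\mathbf 1$, and the links then telescope without loss. Only the Lipschitz
constant limits the length of the chain, through $n\lesssim\eps^{-2}$ and
$n\lesssim(\eps\theta)^{-2/3}$.

\subsection{Scope Of the Models}

Theorem~\ref{th:spp} is about deterministic methods and uses a positive oracle
error. Corollary~\ref{cor:batch} bounds guarantees that hold for all unbiased
oracles of a given variance. It does not cover a method that exploits the
particular noise of the two-point estimator.

Theorem~\ref{th:rand} does cover such methods, with a smaller bound. It does not
cover batches whose directions are adapted to $f$. In particular, we make no
claim about the conjecture of \cite{bjlls} for unrestricted parallel algorithms.

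\section*{Conclusion}

Up to logarithms, the iteration complexity of deterministic first-order smoothing
of radius at most $\eps$ for saddle-point problems is $\min\{d,\eps^{-2}\}$. That
of convex minimization with polynomially many prescribed directions is
$\min\{\eps^{-2},d^{1/3}\eps^{-2/3},d\}$. We leave open whether randomized
centers, or radii much larger than $\eps$, allow a method with one averaged
gradient per iteration to solve saddle-point problems faster.

\appendix
\section{Appendix}

\subsection{Proof Of Theorem~\ref{th:phi} (Properties Of $\phi_k$)}\label{app:phi}

For $k\ge2$ the definition of $s_k$ gives
\begin{equation}\label{nested}
s_k(v)\ge s_{k-1}(v_{<k})+\lambda\theta|v_k-v_{k-1}|.
\end{equation}

\textbf{First statement.} We show by induction that $\phi_k$ is finite and
convex-concave, and that
\begin{equation}\label{lip}
|\phi_k(x,y)-\phi_k(x',y')|\le s_k(x-x')+2\lambda\theta\|y-y'\|_1 .
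\end{equation}
Denote the expression in braces in \eqref{phi} by $\Psi(x,y,w)$. By
\eqref{nested} and \eqref{lip} for $k-1$, every feasible $w$ satisfies
\[
\Psi(x,y,w)\ge\phi_{k-1}(x_{<k},y_{<k})-2\lambda\theta|y_k|.
\]
For $k=1$ this inequality is immediate. Hence $\phi_k$ is finite.

For fixed $y$, the function $\Psi$ is jointly convex in $(x,w)$, and the feasible
set is convex. So $\phi_k$ is convex in $x$. For fixed $(x,w)$, the function
$\Psi$ is concave in $y$. So $\phi_k$ is concave in $y$, as an infimum of concave
functions.

For each feasible $w$, the function $\Psi(\cdot,\cdot,w)$ satisfies \eqref{lip},
because $|w_k-w_{k-1}|\le2\theta$. The infimum inherits this inequality. The
Lipschitz constant follows from
$s_k(v)\le\lambda(a+2\theta\sqrt n)\|v\|$ and $\|v\|_1\le\sqrt n\|v\|$.

\textbf{Second statement.} Let $j\ge2$, and let $x,y\in\R^j$ satisfy
$|y_j|\le\theta$ and $|x_j-x_{j-1}|\le2\theta$. For a feasible $w$ put $v=x-w$.
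Then
\begin{align*}
\phi_{j-1}(w_{<j},y_{<j})&\ge\phi_{j-1}(x_{<j},y_{<j})-s_{j-1}(v_{<j}),\\
\lambda y_j(w_j-w_{j-1})&\ge\lambda y_j(x_j-x_{j-1})-\lambda\theta|v_j-v_{j-1}|.
\end{align*}
Adding these inequalities and using \eqref{nested}, we get
$\Psi(x,y,w)\ge\Psi(x,y,x)$. The point $w=x$ is feasible, so
\[
\phi_j(x,y)=\phi_{j-1}(x_{<j},y_{<j})+\lambda y_j(x_j-x_{j-1}).
\]
Apply this identity for $j=n,n-1,\dots,k+1$.

\textbf{Third statement.} The choice $w=a\mathbf 1$ gives
$\phi_k(a\mathbf 1,y)\le\phi_{k-1}(a\mathbf 1,y_{<k})\le\dots\le0$.

For the other inequality, assume that
$\phi_{k-1}(w_{<k},-a\mathbf 1)\ge\lambda a(a-w_{k-1})$. This holds for $k=1$
because $w_0=a$. Then every feasible $w$ satisfies
\[
\Psi(x,-a\mathbf 1,w)\ge\lambda a(a-w_{k-1})-\lambda a(w_k-w_{k-1})
+\lambda a|x_k-w_k|\ge\lambda a(a-x_k).
\]
Taking the infimum completes the induction. \qed

\subsection{Proof Of Theorem~\ref{th:spp}}\label{app:spp}

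We may assume that $n\ge1$, so that $d\ge34mn$. We may also assume that the
method makes exactly $n-1$ iterations. Put
\[
\lambda=2\eps n,\qquad \theta=12\gamma\sqrt{\ell/d},\qquad \beta=2e^{-9\ell}.
\]
By Theorem~\ref{th:phi} and \eqref{n}, every $\phi_k$ has Lipschitz constant at
most
\[
2\eps\sqrt n+8\eps\theta n^{3/2}\le\frac2{\sqrt{34}}+\frac{96}{34^{3/2}}<1 .
\]
Also $\lambda\le\sqrt n\le d/34$, and therefore $2+4\lambda\gamma\le d$.

For a query $\nu$, let $\bar z_\nu=(\bar x_\nu,\bar y_\nu)$ be its mean. On the
support of $\nu$ we have $\|z-\bar z_\nu\|\le2\gamma$.

\textbf{Choice of directions.} Let $\mathcal N_t$ be the set of queries submitted
in iterations $1,\dots,t$. After receiving the queries of iteration $t$, choose a
unit vector $u_t$ that is orthogonal to $u_1,\dots,u_{t-1}$ and to all
$\bar x_\nu$ with $\nu\in\mathcal N_t$, and satisfies
\begin{equation}\label{choice}
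\sum_{\nu\in\mathcal N_t}\nu\{|\ip{u_t}{x}|\ge\theta\}\le d\beta .
\end{equation}
To see that it exists, note that the orthogonality conditions leave a subspace of
dimension $d'\ge d/2$. A uniformly random unit vector $u$ of this subspace
satisfies
\[
\mathbb P(|\ip u\xi|\ge\theta)\le2\exp\big(-d'\theta^2/(2\|\xi\|^2)\big)
\]
for each fixed $\xi\neq0$, by the spherical cap bound \cite{ball}. For
$\|\xi\|\le2\gamma$ this is at most $\beta$. Since
$\ip ux=\ip u{x-\bar x_\nu}$, Fubini's theorem bounds the expectation of the
left-hand side of \eqref{choice} by $mn\beta\le d\beta$.

Choose $v_t$ in the same way for the variable $y$. Let $U_t$ and $V_t$ have
columns $u_1,\dots,u_t$ and $v_1,\dots,v_t$, and put
\[
f_t(x,y)=\phi_t(U_t^\top x,V_t^\top y).
\]
Answer each query $\nu$ of iteration $t$ with $\E_\nu\nabla f_t$ and, when a value
is required, with $\E_\nu f_t$.

After the method outputs $\hat x$, choose $u_n$ and $v_n$ by the same rule with
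$\mathcal N_n=\mathcal N_{n-1}$, requiring in addition that $u_n\perp\hat x$. The
available subspace still has dimension at least $d/2$. The hard function is
$f=f_n$.

\textbf{Validity of the answers.} Let $\nu$ be a query of iteration $t\le n-1$.
Define the open set
\[
O_t=\{(x,y):\ |\ip{u_i}x|<\theta,\ |\ip{v_i}y|<\theta\ \text{ for all }i\ge t\}
\]
and the bilinear function
\[
H_t(x,y)=\lambda\sum_{i=t+1}^n\ip{v_i}y\,\ip{u_i-u_{i-1}}x .
\]
By Theorem~\ref{th:phi}, the remainder $\rho=f-f_t-H_t$ vanishes on $O_t$. By
\eqref{choice}, $\nu(O_t^c)\le2nd\beta\le d^2\beta$.

For $i\ge t$ we have $u_i\perp\bar x_\nu$ and $v_i\perp\bar y_\nu$. Hence
$\bar z_\nu\in O_t$, $H_t(\bar z_\nu)=0$ and $\nabla H_t(\bar z_\nu)=0$. The map
$\nabla H_t$ is linear, so
\[
\E_\nu\nabla H_t=\nabla H_t(\bar z_\nu)=0 .
\]
If $x$ and $y$ are independent under $\nu$, then also
$\E_\nu H_t=H_t(\bar z_\nu)=0$. The errors of our two answers are therefore
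$\|\E_\nu\nabla\rho\|$ and $|\E_\nu\rho|$.

The linear map $\nabla H_t$ has norm at most $2\lambda$. On the ball
$\|z-\bar z_\nu\|\le2\gamma$, the function $\rho$ is thus Lipschitz with constant
$2+4\lambda\gamma\le d$. It vanishes at the center, so $|\rho|\le4d$ on this
ball. Both errors are at most
\[
4d\cdot\nu(O_t^c)\le8d^3(\eta/d)^9\le\eta .
\]
So all answers are valid for $f$. The method is deterministic, and with these
answers it outputs $\hat x$.

\textbf{Error of the output.} The points $x'=aU_n\mathbf 1$ and
$y'=-aV_n\mathbf 1$ lie in $Q$. By the third statement of Theorem~\ref{th:phi},
\[
\err(\hat x)\ge f(\hat x,y')-\max_{y\in Q}f(x',y)
\ge\lambda a(a-\ip{u_n}{\hat x})=\frac\lambda n=2\eps .
\]
This proves the theorem. \qed

\subsection{Proof Of Corollary~\ref{cor:tight}}\label{app:tight}

For $\gamma\le\eps$, the third term in \eqref{n} is at least
\[
\ell^{-1/3}d^{1/3}(\eps^{-2})^{2/3}\ge\ell^{-1/3}\min\{d,\eps^{-2}\}.
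\]
Since $\ell\ge1$, this gives the lower bound, for every $\eta\le1/3$.

The upper bound is the usual accuracy-certificate argument \cite{nor}. Let $F$ be
the average of $f$ over a ball of radius $\min\{\gamma,\eps/8\}$, and let
$Z=Q\times Q$. Let $G_t$ be the answer for the ball centered at $z_t\in Z$, with
the sign of its $y$-part reversed. Then $\|G_t\|\le2$. It suffices to find convex
weights $\alpha_t$ with
\begin{equation}\label{cert}
\max_{z\in Z}\sum_t\alpha_t\ip{G_t}{z_t-z}\le\eps/4 .
\end{equation}
Indeed, $F$ is convex-concave, $|F-f|\le\eps/8$, and $Z$ has diameter $2\sqrt2$.
So the duality gap of $f$ at $\sum_t\alpha_tz_t$ is at most
$\eps/4+2\sqrt2\,\eta+\eps/4\le\eps$.

Projected gradient steps give \eqref{cert} with uniform weights after
$O(\eps^{-2})$ iterations, for any bounded sequence $G_t$.

Alternatively, run the center-of-gravity method with the cuts
$\ip{G_t}{z-z_t}\le0$, stopping if some $G_t=0$. Let $s=\eps/24$. After
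$O(d\ln(2/\eps))$ iterations the remaining volume is less than
$s^{2d}\operatorname{vol}Z$. For each $z\in Z$, some point of $(1-s)z+sZ$ has
then been cut off. Hence $\min_t\ip{G_t}{z_t-z}\le4\sqrt2\,s\le\eps/4$, and the
minimax theorem gives the weights. \qed

\subsection{Proof Of Corollary~\ref{cor:batch}}\label{app:batch}

Put $\eta=\sigma/(3\sqrt T)$ and $\pi=1/(9T)$. Turn $\mathbf A$ into an
$(\eps,\eta,1)$-averaging method by filling each batch with copies of one answer.
When a point is requested again, reuse its earlier answer.

Suppose that $\mathbf A$ makes fewer iterations than claimed.
Theorem~\ref{th:spp} and the first display of Appendix~\ref{app:tight} then give
a function $f$ and a run with error at least $2\eps$. In this run the answers
$g_t$ at the distinct points $z_t$ satisfy $\|g_t-\nabla F(z_t)\|\le\eta$.

Define a stochastic oracle as follows. At $z_t$ it returns $g_t$ with probability
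$1-\pi$, and $g_t+(\nabla F(z_t)-g_t)/\pi$ with probability $\pi$. At every other
point it returns $\nabla F$. This oracle is unbiased, with variance at most
$\eta^2/\pi=\sigma^2$. With probability at least $1-T\pi=8/9$ it reproduces the
run above. Hence $\E\err(\hat x)\ge16\eps/9>\eps$, a contradiction. \qed

\subsection{Proof Of Theorem~\ref{th:rand}}\label{app:rand}

For a small absolute constant $c_0>0$ put
\[
K=\big\lfloor c_0\min\{\eps^{-2},\ (d/\ell)^{1/3}\eps^{-2/3},\ d/\ell\}\big\rfloor .
\]
We may assume $K\ge10$, since otherwise the claim is trivial for small $c$. In
particular, $\ell\le c_0d$. Put
\[
\alpha=\frac1{2\sqrt K},\qquad \delta=\frac{\alpha}{4K},\qquad
\kappa=\frac{4\eps}{\alpha},\qquad \beta=C_1\sqrt{\ell/d},
\]
where $C_1$ is a large absolute constant, chosen before $c_0$.

\textbf{The random instance.} Let $E$ be a uniformly random subspace of dimension
$d'=\lfloor d/2\rfloor$, and let $\Pi$ be the projection onto $E^\perp$. Given
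$E$, let $b_1,\dots,b_K$ be independent centered Gaussian vectors in $E$ with
covariance $I_E/d'$. Define
\[
D(x)=\operatorname{dist}(x,E\cap Q),\qquad h_j(x)=\ip{b_j}x-j\delta,
\]
\[
f(x)=\max\Big\{D(x)-4\eps,\ \kappa\max_{j\le K}h_j(x)\Big\}.
\]
Each of the following events has probability at least $0.9$.
\begin{itemize}
\item[(i)] The $K$ singular values of the matrix $[b_1\cdots b_K]$ lie in
$[1/2,2]$.
\item[(ii)] Every $v$ in the span of at most two vectors of $\mathcal D$
satisfies $\|\Pi v\|\ge\|v\|/2$ and $|\ip{b_j}v|\le\beta\|v\|$ for all $j$.
\end{itemize}
This follows from three standard estimates \cite{vershynin}, in which $c'$ and
$C'$ are positive absolute constants. First, the singular values lie within
$\sqrt{K/d'}+1/4$ of $1$, except with probability $2e^{-c'd}$. Second, on a fixed
plane, $\|\Pi v\|\ge\|v\|/2$ holds for all $v$, except with probability
$C'e^{-c'd}$. Third, for a fixed unit vector $v$,
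$\mathbb P(|\ip{b_j}v|>s)\le2e^{-d's^2/2}$. For (ii), apply the third estimate to
an orthonormal basis of each plane, and take a union bound over at most $T^2$
planes and $K$ indices.

For small $c_0$, the choice of $K$ also gives
\begin{equation}\label{small}
8\eps\le\kappa\le\tfrac12,\qquad \beta\le\tfrac18,\qquad 64\beta\eps<\delta,
\qquad 2e^{-d'\alpha^2/32}\le1/K .
\end{equation}

On (i) the function $f$ is convex and $1$-Lipschitz. Moreover, there is
$x_*\in E\cap Q$ with $\ip{b_j}{x_*}=-\alpha$ for all $j$, so
$f(x_*)\le-4\eps$. Every $\eps$-solution therefore has $f(\hat x)\le-3\eps$, which
implies
\begin{equation}\label{success}
\ip{b_j}{\hat x}\le-3\alpha/4+K\delta=-\alpha/2\qquad\text{for all }j .
\end{equation}

\textbf{Pieces that are active on a star.} Assume (ii). Fix a star, and let $x$
minimize $D$ on it. For any point $y$ of the star, $y-x$ lies in the span of at
most two vectors of $\mathcal D$. Since $\|\Pi v\|\le D(v)$ for all $v$, we get
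$\|y-x\|\le2\|\Pi(y-x)\|\le4D(y)$. Hence
\begin{equation}\label{drift}
|\ip{b_j}{y-x}|\le4\beta D(y)\qquad\text{for all }j.
\end{equation}
Suppose that piece $j$ is active at $y$, that is, $f(y)=\kappa h_j(y)$. We claim
that
\begin{equation}\label{active}
h_j(x)>\max_ih_i(x)-\delta\qquad\text{or}\qquad\ip{b_j}x>\alpha\|x\|/4 .
\end{equation}

If $D(y)\le8\eps$, then \eqref{drift} gives
$h_j(x)\ge\max_ih_i(x)-64\beta\eps$. By \eqref{small}, the first alternative
holds.

If $D(y)>8\eps$, then $\kappa\ip{b_j}y\ge D(y)-4\eps>D(y)/2$. By \eqref{drift} and
\eqref{small}, $\kappa\ip{b_j}x>D(y)/4$. Also
$\|x\|\le1+D(y)\le D(y)/(4\eps)$. Thus
$\ip{b_j}x>\eps\|x\|/\kappa=\alpha\|x\|/4$, which is the second alternative.

\textbf{A simulated run.} We maintain a set $R_t$ of revealed indices, starting
from $R_0=\emptyset$. For $t\le N$, let $x_t$ minimize $D$ on the $t$-th star,
with a fixed rule for ties. Let $x_{N+1}$ be the output.

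At step $t$, let $j_t$ maximize $h_j(x_t)$ over $j\notin R_{t-1}$. Let $S_t$
consist of $j_t$ and of all other $j\notin R_{t-1}$ that satisfy
\begin{equation}\label{test}
h_{j_t}(x_t)-\delta<h_j(x_t)\le h_{j_t}(x_t)\qquad\text{or}\qquad
|\ip{b_j}{x_t}|>\alpha\|x_t\|/4 .
\end{equation}
Put $R_t=R_{t-1}\cup S_t$. Answer iteration $t$ using the function obtained from
$f$ by deleting the pieces outside $R_t$. Stop once all $K$ indices are revealed.
On inconsistent histories, let the method act in an arbitrary fixed way.

On (ii), by \eqref{active}, every piece that is active on the $t$-th star belongs
to $R_t$. The simulated values and subdifferentials then equal the true ones, so
the two runs agree until the simulation stops. If (i) also holds and the method
succeeds, then \eqref{success} and \eqref{test} show that all $K$ indices are
revealed by step $N+1$.

\textbf{Counting the revealed indices.} Condition on $E$ and on the randomness of
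the method, but not on (i) or (ii). A \emph{record} of length $t$ is a sequence
$\omega=(j_s,S_s)_{s\le t}$ with disjoint sets $S_s\ni j_s$. Write
$|\omega|=\sum_s|S_s|$.

Run the simulation with the sets prescribed by a fixed record $\omega$. This
defines points $x_s^\omega$, and $x_s^\omega$ depends only on the $b_j$ with
$j\in S_1\cup\dots\cup S_{s-1}$. Let $I_\omega$ be the indicator that, for every
$s\le t$, each $j\in S_s\setminus\{j_s\}$ passes \eqref{test} with $x_s^\omega$
and $j_s$. It imposes no condition on the vectors outside the record, and it
equals $1$ for the record that actually occurs. Put
\[
Z_t=\sum_{\omega\text{ of length }t}e^{|\omega|}\,\E I_\omega,\qquad Z_0=1 .
\]

Fix a record $\omega'$ of length $t-1$ and an index $j_t$ outside it. Condition on
$b_{j_t}$ and on the vectors of $\omega'$. This determines $I_{\omega'}$, the next
point $x$, and the number $r=h_{j_t}(x)$. The other vectors $b_j$ remain
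independent and identically distributed. Let $q_j$ be the conditional probability
that such an index $j$ passes \eqref{test}.

The first condition in \eqref{test} says that
$\ip{b_j}x\in(r+(j-1)\delta,\ r+j\delta]$. These intervals are disjoint and the
variables $\ip{b_j}x$ have the same law, so these probabilities sum to at most
$1$. By \eqref{small}, the second condition has probability at most $1/K$ for each
$j$. Hence $\sum_jq_j\le2$.

Summing over all choices of $S_t$ multiplies the weight of $\omega'$ by
\[
e\prod_j(1+eq_j)\le e^{1+2e}\le e^7 .
\]
There are at most $K$ choices of $j_t$, so $Z_t\le e^7K\,Z_{t-1}$. Consequently,
\[
\mathbb P(\text{all $K$ indices are revealed by step }N+1)
\le e^{-K}\sum_{t=1}^{N+1}Z_t\le2e^{-K}(e^7K)^{N+1}.
\]

\textbf{Completion of the proof.} Suppose that $N+1\le K/(14+2\ln K)$. The last
probability is then at most $2e^{-K/2}<0.1$. Adding the probability that (ii)
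fails, we find that success together with (i) has probability less than $0.2$.

On the other hand, event (i) depends only on the instance and makes $f$
admissible. By the assumption on the method, success together with (i) has
probability at least $0.45$. This contradiction shows that
$N+1>K/(14+2\ln K)$. Since $K\le d$, the theorem follows. \qed

\end{document}
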